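\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\md}[1]{\mu^{\langle #1\rangle}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{\Large\bfseries A Short Proof of the Debiasing Theorem for\\
Logit Models with Three-Way Fixed Effects}
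\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logit models with sender-time, receiver-time, and sender-receiver effects,
the bias of the maximum likelihood estimator dominates its standard deviation.
Stammann (2023) found that subtracting three explicit terms restores a centered
normal limit. We give a short and self-contained proof under the same
assumptions, after correcting the formula printed for the centering. The key is
a maximum-norm bound for the weighted projection on the fixed effects, which we
obtain in a few lines by giving one observation a fixed share of a product
measure. This bound controls the existence of the estimator, the form of the
bias, and all remainder terms. The argument also yields a rate for the
remainder and covers the feasible bias correction.
\end{abstract}

\section{Introduction}

Estimating many nuisance parameters can distort the estimates of the few
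parameters of interest (Neyman and Scott 1948). In panels with two
proportionally growing dimensions, the distortion is typically as large as the
standard deviation. It is worse in panels of $N$ senders, $N$ receivers, and
$T$ periods with unobserved effects $\alpha_{it}+\gamma_{jt}+\rho_{ij}$, a
common specification in international trade. There, the bias of the logit
estimator is of order $1/N+1/T$, while its standard deviation is of order
$1/(N\sqrt T)$. The main result of Stammann (2023, Theorem 2) is that removing
the leading bias is nevertheless enough to obtain a centered normal limit.

This paper gives an elementary proof of that result. We treat the linear index
as the parameter, so the unobserved effects need no normalization, and we
estimate it in one piece, so nothing is profiled out. The three-way structure
is handled by one deterministic inequality, Lemma \ref{lem:key}: an array of
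the form $\alpha_{it}+\gamma_{jt}+\rho_{ij}$ is uniformly small whenever its
weighted averages over each single index are. Given this inequality, a fixed
point argument locates the estimator, a scalar Taylor expansion reduces the
nonlinear part of the likelihood equations to one cubic polynomial, and the
Efron--Stein inequality replaces that polynomial by its mean.

We find that the normalized and recentered estimator differs from a sum of
independent terms by $\cO_P((\log N)^2/\sqrt N)$. Our centering is the
population version of the correction that Stammann (2023) implements. The
formula printed with her theorem agrees with it when $N=T$ and the regressors
and effects are held fixed. Section \ref{sec:centering} shows by example that
the printed formula can fail otherwise, so the amendment cannot be avoided.

Large-$T$ bias corrections were developed by, among others, Hahn and Newey
(2004) for individual effects and Fern\'andez-Val and Weidner (2016) for
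individual and time effects. Weidner and Zylkin (2021) treat the three-way
Poisson model. For three-way binary choice models, the order of the bias was
conjectured by Fern\'andez-Val and Weidner (2018) and its form by Hinz,
Stammann, and Wanner (2020). The closest work is Stammann (2023) and its
successor, Czarnowske and Stammann (2025), which covers a much wider class of
models and includes feasible corrections. Thus the bias formula and the limit
law are known, and our contribution is the proof.

Several ideas come from elsewhere. Deriving pointwise bounds from a weighted
$L^2$ norm concentrated near one point is the method of Natterer and Nitsche in
finite element analysis (Natterer 1975; Brenner and Scott 2008, Chapter 8). We
combine it with the telescoping decomposition for product measures that is
familiar from the inequality of Efron and Stein (1981). Maximum-norm stability
of projections is also central to series regression (Chen and Christensen
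2015). For network models, Chatterjee, Diaconis, and Sly (2011) study the
likelihood equations as a fixed point problem in the maximum norm, and Simons
and Yao (1999) approximate the inverse information matrix entry by entry.
Cordeiro and McCullagh (1991) express the bias in generalized linear models of
fixed dimension through the variances of the fitted indices.

Section \ref{sec:model} sets up the model and Section \ref{sec:theory} states
the results. Section \ref{sec:differences} compares them with earlier work, and
Section \ref{sec:conclusion} closes the main text. The Appendix contains the
complete proofs.

\section{Model and estimator}
\label{sec:model}

\subsection{Model}

There are $n=N^2T$ observations, indexed by $i,j\in\{1,\ldots,N\}$ and
$t\in\{1,\ldots,T\}$. Outcomes are generated by
\begin{equation}
\label{eq:model}
y_{ijt}=\mathbf 1\{\eta^0_{ijt}\ge\epsilon_{ijt}\},\qquad
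\eta^0_{ijt}=x_{ijt}'\beta^0+\alpha^0_{it}+\gamma^0_{jt}+\rho^0_{ij},
\end{equation}
where $\beta^0\in\R^K$ is fixed. We write $\mu(s)=1/(1+e^{-s})$, and $\md{k}$
for its $k$-th derivative. Arrays are identified with vectors in $\R^n$, and
$x$ is the $n\times K$ matrix of regressors.

\subsection{Fixed effects estimation}

Let $\cS\subset\R^n$ be the space of arrays of the form
$\alpha_{it}+\gamma_{jt}+\rho_{ij}$, and let
$\cV=\{x\beta+s:\beta\in\R^K,\ s\in\cS\}$. The maximum likelihood estimator of
the index is
\begin{equation}
\label{eq:mle}
\hat\eta=\underset{\eta\in\cV}{\arg\min}\ \sum_{i,j,t}
\big(\log(1+e^{\eta_{ijt}})-y_{ijt}\eta_{ijt}\big),
\end{equation}
and $\hat\beta$ is defined by $\hat\eta-x\hat\beta\in\cS$. If the minimum is
not attained, the estimators may be defined arbitrarily.

\begin{remark}[Normalization]
Stammann (2023) minimizes over $\beta$ and $\phi=(\alpha,\gamma,\rho)$ with a
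penalty proportional to $\norm{v'\phi}_2^2$, where the columns of $v$ are
directions that do not change the index. Subtracting from $\phi$ its orthogonal
projection on these columns removes the penalty and preserves the index. Both
definitions therefore give the same $\hat\eta$ and $\hat\beta$.
\end{remark}

\section{Asymptotic theory}
\label{sec:theory}

\subsection{Assumptions}

We call the regressors and the true effects the \emph{design}, and denote the
$\sigma$-field they generate by $\cF$.

\begin{assumption}[Sampling and regularity conditions]\label{ass}~
\begin{enumerate}[i)]
\item Sampling: Given $\cF$, the $y_{ijt}$ are independent.
\item Model: Equation \eqref{eq:model} holds and, given $\cF$, each
$\epsilon_{ijt}$ has distribution function $\mu$.
\item Compactness: All entries of $x$, $\alpha^0$, $\gamma^0$, and $\rho^0$ are
bounded by a constant that does not depend on $N$ or $T$.
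\item Non-collinearity: For a constant $c_2>0$, we have
$\norm{x\Delta-s}_2^2\ge c_2n$ for all $s\in\cS$ and all unit vectors
$\Delta\in\R^K$.
\item Asymptotics: $N,T\to\infty$ with $N/T\to c_3\in(0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{remark}[Assumption \ref{ass}]
This is Assumption 1 of Stammann (2023) without the normalization of the true
effects. Our proofs use only that the three panel dimensions are of the same
order, so the numbers of senders and receivers need not be equal.
\end{remark}

\subsection{Asymptotic distribution}

Without an argument, $\mu$ and $\md{k}$ denote the arrays evaluated at
$\eta^0$. Let $\tilde x$ be the matrix of residuals from regressing $x$ on
$\cS$ by least squares with weights $\md1$. Define
\[
W=\frac1n\sum_{i,j,t}\md1_{ijt}\tilde x_{ijt}\tilde x_{ijt}',\qquad
U^{(0)}=\frac1{\sqrt n}\sum_{i,j,t}\tilde x_{ijt}(y_{ijt}-\mu_{ijt}).
\]
Each set of effects contributes one bias component:
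\begin{gather*}
B_\alpha=-\frac1{2NT}\sum_{i,t}
\frac{\sum_j\md2_{ijt}\tilde x_{ijt}}{\sum_j\md1_{ijt}},\qquad
B_\gamma=-\frac1{2NT}\sum_{j,t}
\frac{\sum_i\md2_{ijt}\tilde x_{ijt}}{\sum_i\md1_{ijt}},\\
B_\rho=-\frac1{2N^2}\sum_{i,j}
\frac{\sum_t\md2_{ijt}\tilde x_{ijt}}{\sum_t\md1_{ijt}}.
\end{gather*}
The leading bias is $b/\sqrt{NT}$, where
\begin{equation}
\label{eq:b}
b=\sqrt{NT}\,W^{-1}B,\qquad B=B_\alpha/N+B_\gamma/N+B_\rho/T.
\end{equation}

The first theorem describes the uncorrected estimator.

\begin{theorem}[Expansion of the uncorrected estimator]\label{thm:expansion}
Under Assumption \ref{ass}, $\hat\beta$ exists and is unique with probability
approaching one, and
\[
N\sqrt T(\hat\beta-\beta^0)=W^{-1}U^{(0)}+\sqrt N\,b
+\cO_P\big((\log N)^2/\sqrt N\big).
\]
Moreover, $W$, $W^{-1}$, and $b$ are uniformly bounded, and
$W^{-1/2}U^{(0)}\dto\cN(0,\eye_K)$.
\end{theorem}

The term $\sqrt N\,b$ is the source of the degeneracy in Theorem 1 of Stammann
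(2023). Removing it gives the main result.

\begin{theorem}[Asymptotic distribution after debiasing]\label{thm:main}
Under Assumption \ref{ass},
\[
N\sqrt T\,W^{1/2}\big(\hat\beta-\beta^0-b/\sqrt{NT}\big)\dto\cN(0,\eye_K).
\]
In particular, whenever $W$ has a nonrandom probability limit $\overline W$,
\[
N\sqrt T\big(\hat\beta-\beta^0-b/\sqrt{NT}\big)\dto
\cN\big(0,\overline W^{-1}\big).
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}. The expansion and the
standardized limits hold conditionally on $\cF$ as well as unconditionally.

\subsection{Bias correction}

Let $\widehat W$, $\widehat B_\alpha$, $\widehat B_\gamma$, and
$\widehat B_\rho$ be obtained by replacing $\eta^0$ with $\hat\eta$ everywhere,
including in the weights that define $\tilde x$. The feasible estimator of
Stammann (2023) is
\[
\tilde\beta=\hat\beta-\widehat W^{-1}
\big(\widehat B_\alpha/N+\widehat B_\gamma/N+\widehat B_\rho/T\big).
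\]
Because the bias is of the order of $\sqrt N$ standard deviations, consistency
of the plug-in estimates would not suffice. The next lemma supplies a rate.

\begin{lemma}[Rates for the bias and variance estimators]\label{lem:plugin}
Under Assumption \ref{ass}, each of $\widehat W-W$,
$\widehat B_\alpha-B_\alpha$, $\widehat B_\gamma-B_\gamma$, and
$\widehat B_\rho-B_\rho$ is $\cO_P(\log N/N)$. Consequently,
\[
N\sqrt T\,\widehat W^{1/2}(\tilde\beta-\beta^0)\dto\cN(0,\eye_K).
\]
\end{lemma}

The proof is in Appendix \ref{app:plugin}. It is not needed for the two
theorems.

\section{Differences to previous results in the literature}
\label{sec:differences}

\subsection{Differences in the centering}
\label{sec:centering}

Equation (6) of Stammann (2023) has $\E[W]^{-1}(B_\alpha+B_\gamma+B_\rho)$ in
place of our $b$. This differs from \eqref{eq:b} in two ways. First, it weights
the three components equally, whereas her Remark 5 and her estimator (9) use
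the weights in \eqref{eq:b}. Second, it uses $\E[W]$, which equals $W$ for a
fixed design but need not be close to $W$ under Assumption \ref{ass}. Both
differences matter.

\begin{example}[Alternating design]\label{ex}
Let $N$ and $T$ be even, $K=1$, $\beta^0=1$, all effects zero, and
$x_{ijt}=(-1)^{i+j+t}s$ with $s\in\{1,2\}$. Then $x\perp\cS$ and Assumption
\ref{ass} holds. The function $\md1$ is even and $\md2$ is odd. Hence the
weights are constant, $\tilde x=x$, and
\[
W=s^2\md1(s),\qquad
B_\alpha=B_\gamma=B_\rho=-\frac{s\,\md2(s)}{2\md1(s)}>0.
\]
If $s=1$ and $T=4N$, the centering in Theorem \ref{thm:main} is
$9B_\alpha/(4NW)$, while the printed one is $6B_\alpha/(4NW)$. If $T=N$ and $s$
is chosen by one toss of a fair coin, the two centerings are $3B_\alpha/(NW)$
and $3B_\alpha/(N\E[W])$, where $W$ is approximately $0.197$ or $0.420$. In
both cases they differ by a term of exact order $1/N$. By Theorem
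\ref{thm:main}, the statistic with the printed centering diverges.
\end{example}

Nothing is lost by using \eqref{eq:b}. Suppose that $W\pto\overline W$, as is
taken to hold in the original proof, and let $Z$ be the second statistic in
Theorem \ref{thm:main}. Any other centering that depends only on the design
changes $Z$ to $Z+D$ with $D$ measurable with respect to $\cF$. By the
conditional limit,
\[
\E\big[e^{\mathrm i\tau'(Z+D)}\big]
=e^{-\tau'\overline W^{-1}\tau/2}\,\E\big[e^{\mathrm i\tau'D}\big]+o(1)
\quad\text{for all }\tau\in\R^K.
\]
So $Z+D$ has the same limit as $Z$ if and only if $D\pto0$. The printed
centering is thus valid exactly when it is asymptotically equivalent to ours.

\subsection{Differences in the proofs}

Stammann (2023) follows Fern\'andez-Val and Weidner (2016). She differentiates
a Legendre transform of the penalized likelihood up to fourth order, inverts a
block Hessian, approximates the inverse of its weighted version, and bounds
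five remainder terms and seven pieces of the quadratic term. That argument also
leaves steps open. It takes the boundedness of $\tilde x$ to follow from that
of $x$, which for general weights needs a result like Lemma \ref{lem:key}. It
identifies the term $\sqrt N\,b$ only up to $o_P(\sqrt N)$, and it uses the
rate $\hat\beta-\beta^0=\cO_P((NT)^{-3/4})$, which fails in Example \ref{ex}.
We rely on none of its lemmas.

Czarnowske and Stammann (2025) supersede that paper. As they describe it, their
proof combines a fourth-order expansion of the profile objective, an
approximation of the inverse of a sparse Hessian, and a moment bound for the
spectral norm of a random matrix. These tools let them handle other models,
predetermined regressors, and networks without self-ties, none of which we
attempt. For the static logit model the tools can be dispensed with. To prove
the theorems we expand only the scalar function $\mu$, and the splitting of the
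bias into three components follows from Lemma \ref{lem:key} and the fact that
two distinct effects share at most one observation.

\section{Conclusion}
\label{sec:conclusion}

The debiasing theorem for three-way logit models follows from a maximum-norm
bound for one weighted projection and from the mean and variance of one cubic
polynomial. The bound holds for all weights that are bounded above and away
from zero, and its proof works for any fixed number of panel dimensions. It may
therefore also help to shorten the analysis of other link functions and of
dynamic models.

\clearpage
{\noindent\LARGE\textbf{Appendix}}
\appendix

\section{Notation}

\textbf{Conventions.} We condition on $\cF$ throughout. The letter $C$ and the
symbol $\cO(\cdot)$ involve constants that depend only on $K$, $\beta^0$, and
the constants in Assumption \ref{ass}. All bounds are therefore uniform over
designs, and all $\cO_P$ statements also hold unconditionally. Products,
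powers, and scalar functions of arrays are taken entry by entry. For a matrix,
$\norm{\cdot}_\infty$ and $\norm{\cdot}_1$ are the largest absolute row sum and
column sum, and $\norm{\cdot}_{\max}$ is the largest absolute entry.

\medskip\noindent\textbf{Cells and lines.} The letters $p,q,r$ denote cells
$(i,j,t)$, and $e_p$ is the indicator of cell $p$. A \emph{line} $\ell$ in
direction $d\in\{1,2,3\}$ is a set of cells obtained by varying the $d$-th
index and fixing the other two. Its size $|\ell|$ is $N$ or $T$. Each cell lies
on three lines, two distinct lines share at most one cell, and the indicators
$1_\ell$ span $\cS$. For an array $g$ and a set of cells $A$, let
$g[A]=\sum_{p\in A}g_p$. Put $u=y-\mu$, $\omega=\md1$, and
$\Omega=\diag(\omega)$. The $u_p$ are independent with mean zero, variance
$\omega_p$, and $|u_p|\le1$. Since $\eta^0$ is bounded, $c\le\omega_p\le1$ for
a constant $c>0$. With $\tilde x_k$ the $k$-th column of $\tilde x$, the $k$-th
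entry of $B$ in \eqref{eq:b} is
\begin{equation}
\label{eq:Blines}
B_k=-\frac1{2n}\sum_\ell\frac{(\md2\tilde x_k)[\ell]}{\omega[\ell]}.
\end{equation}

\medskip\noindent\textbf{Operators.} Let the columns of $S$ be a basis of
$\cS$, and put
\[
Q=S(S'\Omega S)^{-1}S',\qquad P=Q+\tilde x\,(nW)^{-1}\tilde x'.
\]
The array $f=Qg$ is the unique $f\in\cS$ with $g-\omega f\perp\cS$, that is,
with $(\omega f)[\ell]=g[\ell]$ for every line. Thus $\tilde x=x-Q\Omega x$ and
$S'\Omega\tilde x=0$. Assumption \ref{ass} iv) gives $W\ge cc_2\eye_K$, so $P$
is well defined. Because $S'\Omega\tilde x=0$, replacing $S$ by the basis
$(S,\tilde x)$ of $\cV$ in the formula for $Q$ produces $P$. Hence $Pg$ is the
unique $f\in\cV$ with $g-\omega f\perp\cV$, and $P=P'=P\Omega P$. Finally, let
\[
z=Pu,\qquad m=\norm z_\infty.
\]

\medskip\noindent\textbf{Standard tools.} We use Brouwer's fixed point theorem,
Lindeberg's central limit theorem, and the following two inequalities
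(Boucheron, Lugosi, and Massart 2013, Theorems 2.8 and 3.1). Hoeffding's
inequality gives $\Pr(|a'u|>s)\le2\exp(-2s^2/\norm a_2^2)$ for nonrandom
$a\ne0$ and $s>0$. The Efron--Stein inequality states that any function $X$ of
the independent outcomes satisfies
$\Var(X)\le\frac12\sum_r\E[(X-X^{(r)})^2]$, where the superscript $(r)$ means
that $y_r$ is replaced by an independent copy.

\section{Proofs of main text results}

\subsection{Proof of Theorems \ref{thm:expansion} and \ref{thm:main}}
\label{app:main}

Lemma \ref{lem:operator} in Appendix \ref{app:operator} shows that $\tilde x$,
$W$, and $W^{-1}$ have bounded entries, so $b$ is bounded. It also gives
\begin{equation}
\label{eq:facts}
\norm P_1=\norm P_\infty\le C,\qquad\norm P_{\max}\le\frac CN,\qquad
m\le C,\qquad\E[m^2]\le\frac{C\log N}N.
\end{equation}

\noindent\textbf{Step 1: Locating the estimator.} For $\delta\in\R^n$, let
$\psi(\delta)=\mu(\eta^0+\delta)-\mu-\omega\delta$. Taylor's theorem gives
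$\norm{\psi(\delta)}_\infty\le\norm\delta_\infty^2$. By \eqref{eq:facts}, the
event $\mathcal E=\{4\norm P_\infty m\le1\}$ has probability approaching one.
On $\mathcal E$, the continuous map $\delta\mapsto z-P\psi(\delta)$ sends the
cube $\{\norm\delta_\infty\le2m\}$ into itself. By Brouwer's theorem, there is
a $\delta$ with
\begin{equation}
\label{eq:fixed}
\delta=z-P\psi(\delta),\qquad\norm\delta_\infty\le2m,\qquad
\norm{\delta-z}_\infty\le Cm^2.
\end{equation}
Since $\delta=P(u-\psi(\delta))$, we have $\delta\in\cV$ and
\[
y-\mu(\eta^0+\delta)=u-\psi(\delta)-\omega\delta\ \perp\ \cV.
\]
These are the first-order conditions of the strictly convex problem
\eqref{eq:mle}. So $\hat\eta=\eta^0+\delta$ is its unique solution, and it
determines $\hat\beta$ by Assumption \ref{ass} iv). The columns of $\tilde x$
lie in $\cV$, and $\delta-\tilde x(\hat\beta-\beta^0)\in\cS$. Multiplying the
last display by $\tilde x'$ therefore gives the exact identity
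\begin{equation}
\label{eq:exact}
nW(\hat\beta-\beta^0)=\tilde x'u-\tilde x'\psi(\delta).
\end{equation}

\noindent\textbf{Step 2: Reduction to a polynomial.} On $\mathcal E$, and
uniformly over cells,
\[
\psi(\delta)=\tfrac12\md2\delta^2+\tfrac16\md3\delta^3+\cO(m^4).
\]
By \eqref{eq:fixed}, this gives $\psi(\delta)=\frac12\md2z^2+\cO(m^3)$, and
then $\delta=z-\frac12P(\md2z^2)+\cO(m^3)$. It follows that
\[
\delta^2=z^2-z\,P(\md2z^2)+\cO(m^4),\qquad\delta^3=z^3+\cO(m^4).
\]
Fix $k\le K$ and substitute these expressions to obtain
\begin{equation}
\label{eq:poly}
\tilde x_k'\psi(\delta)=F(z)+\cO(nm^4),\qquad
F(z)=\sum_pg_pz_p^2+\sum_{p,q}M_{pq}z_pz_q^2,
\end{equation}
where $g=\frac12\md2\tilde x_k$ and
$M=\frac16\diag(\md3\tilde x_k)-\diag(g)\,P\diag(\md2)$. These coefficients are
nonrandom and satisfy $\norm g_\infty+\norm M_\infty+\norm M_1\le C$. The
variable $F(z)$ is defined for all outcomes, and we compute its moments without
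restricting to $\mathcal E$.

\medskip\noindent\textbf{Step 3: The mean.} By independence,
$\E[z_p^2]=(P\Omega P)_{pp}=P_{pp}$ and
\[
\big|\E[z_pz_q^2]\big|=\Big|\sum_rP_{pr}P_{qr}^2\,\E[u_r^3]\Big|
\le\norm P_\infty\norm P_{\max}^2\le C/N^2.
\]
Lemma \ref{lem:operator} ii) gives
$P_{pp}=\sum_{\ell\ni p}1/\omega[\ell]+\cO(N^{-2})$. Using
$\sum_{p,q}|M_{pq}|\le Cn$ and \eqref{eq:Blines}, we get
\begin{equation}
\label{eq:mean}
\E[F(z)]=\sum_\ell\frac{g[\ell]}{\omega[\ell]}+\cO(n/N^2)=-nB_k+\cO(N).
\end{equation}

\noindent\textbf{Step 4: The variance.} For $\zeta\in\R^n$,
\[
\Big|\frac{\partial F(\zeta)}{\partial\zeta_p}\Big|
=\Big|2g_p\zeta_p+\sum_qM_{pq}\zeta_q^2+2\zeta_p\sum_qM_{qp}\zeta_q\Big|
\le C\big(\norm\zeta_\infty+\norm\zeta_\infty^2\big).
\]
Resampling $y_r$ changes $z$ by $0$ or $\pm Pe_r$, so
$\norm{z-z^{(r)}}_1\le\norm P_1\le C$. On the segment between $z$ and $z^{(r)}$
we have $\norm\zeta_\infty\le m+m^{(r)}\le C$. The mean value theorem gives
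$|F(z)-F(z^{(r)})|\le C(m+m^{(r)})$. As $m^{(r)}$ is distributed like $m$, the
Efron--Stein inequality yields
\begin{equation}
\label{eq:var}
\Var(F(z))\le Cn\,\E[m^2]\le CN^2\log N.
\end{equation}

\noindent\textbf{Step 5: The limit.} By \eqref{eq:facts},
$nm^4=\cO_P(N(\log N)^2)$. Equations \eqref{eq:exact}--\eqref{eq:var} now give
\[
nW(\hat\beta-\beta^0)=\tilde x'u+nB+\cO_P\big(N(\log N)^2\big).
\]
Multiplying by $W^{-1}/\sqrt n$ gives the expansion in Theorem
\ref{thm:expansion}. The vector $W^{-1/2}U^{(0)}$ has covariance matrix
$\eye_K$ and is a sum of independent mean-zero terms bounded by $C/\sqrt n$. By
Lindeberg's theorem, it converges to $\cN(0,\eye_K)$ along every sequence of
designs satisfying Assumption \ref{ass}. Dominated convergence removes the
conditioning. This proves Theorem \ref{thm:expansion}. Theorem \ref{thm:main}
follows by moving $\sqrt N\,b$ to the left-hand side and applying Slutsky's
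theorem.\hfill\qedsymbol

\subsection{Proof of Lemma \ref{lem:plugin}}
\label{app:plugin}

Regard $\omega$, $\md2$, $Q$, and $\tilde x$ as functions of an index $\eta$
with $\norm{\eta-\eta^0}_\infty\le1$. On this set the weights are bounded away
from zero, so $\norm Q_1=\norm Q_\infty\le C$ by Lemma \ref{lem:key}. Let $A_d$
replace each entry of an array by its average over the line in direction $d$,
so that $\norm{A_d}_1=\norm{A_d}_\infty=1$. Each entry of $W$, $B_\alpha$,
$B_\gamma$, or $B_\rho$ equals $G(\eta^0)$, and its estimate equals
$G(\hat\eta)$, for a function $G$ of the form
\[
\frac1n\sum_p(\omega\,\tilde x_k\tilde x_l)_p\qquad\text{or}\qquad
-\frac1{2n}\sum_p\Big(\frac{\md2\tilde x_k}{A_d\omega}\Big)_p.
\]
Let dots denote derivatives in a direction $h\in\R^n$. From
$\dot Q=-Q\dot\Omega Q$, the first two derivatives of $\tilde x$ are
$-Q\dot\Omega\tilde x$ and
$2Q\dot\Omega Q\dot\Omega\tilde x-Q\ddot\Omega\tilde x$, where
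$\dot\omega=\md2h$ and $\ddot\omega=\md3h^2$. Hence each factor
$f\in\{\omega,\md2,\tilde x_k,1/A_d\omega\}$ satisfies
\[
\norm f_\infty\le C,\quad\norm{\dot f}_1\le C\norm h_1,\quad
\norm{\dot f}_\infty\le C\norm h_\infty,\quad
\norm{\ddot f}_\infty\le C\norm h_\infty^2.
\]
By the product rule, $|\dot G|\le C\norm h_1/n$ and
$|\ddot G|\le C\norm h_\infty^2$. In particular, the nonrandom vector
$\lambda=\nabla G(\eta^0)$ has $\norm\lambda_\infty\le C/n$. With probability
approaching one, Taylor's theorem and \eqref{eq:fixed} give
\[
G(\hat\eta)-G(\eta^0)=\lambda'\delta+\cO(m^2)=\lambda'z+\cO(m^2).
\]
Since $\lambda'z$ has mean zero and variance $\lambda'P\lambda\le C/n$, this
difference is $\cO_P(\log N/N)$. The estimated correction therefore differs
from $W^{-1}B$ by $\cO_P(\log N/N^2)=o_P(n^{-1/2})$, and Theorem
\ref{thm:main} gives the last claim.\hfill\qedsymbol

\section{Intermediate results}

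\subsection{Weighted projection on the fixed effects}

\begin{lemma}[Maximum-norm bound]\label{lem:key}
Let $Q$ be formed with any weights satisfying $0<c\le\omega_p\le1$. Then, for
every $g\in\R^n$,
\[
\norm{Qg}_\infty\le(6/c)^4\,\varepsilon,\qquad\text{where }
\varepsilon=\max_\ell\frac{|g[\ell]|}{|\ell|}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:key}.} Let $f=Qg$. Then $f\in\cS$, and
the average of $\omega f$ over any line is at most $\varepsilon$ in absolute
value. Fix a cell $p=(p_1,p_2,p_3)$ and put $\theta=(c/6)^2$. Draw a random
cell with independent coordinates, where the $d$-th coordinate is set to $p_d$
with probability $\theta$ and is drawn uniformly otherwise. Let $\nu$ be its
distribution, and let $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ be the inner
product and norm of $L^2(\nu)$.

Let $E_d$ integrate out the $d$-th coordinate under $\nu$. The $E_d$ are
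commuting orthogonal projections. Each of the three summands of $f$ is free of
one coordinate, so $(\eye-E_3)(\eye-E_2)(\eye-E_1)f=0$. Therefore,
\[
f=E_1f_1+E_2f_2+E_3f_3,\qquad
f_1=f,\quad f_2=(\eye-E_1)f_1,\quad f_3=(\eye-E_2)f_2,
\]
with $\norm{f_d}\le\norm f$. It follows that
\begin{equation}
\label{eq:energy}
c\norm f^2\le\langle\omega f,f\rangle
=\sum_{d=1}^3\langle E_d(\omega f),f_d\rangle
\le\norm f\sum_{d=1}^3\norm{E_d(\omega f)}.
\end{equation}
Take a line $\ell$ in direction $d$, and let $q$ be its cell with $q_d=p_d$. On
this line, $\theta f_q^2\le E_d(f^2)$ and so
\[
|E_d(\omega f)|
=\Big|(1-\theta)\frac{(\omega f)[\ell]}{|\ell|}+\theta\omega_qf_q\Big|
\le\varepsilon+\sqrt{\theta\,E_d(f^2)}.
\]
Taking norms gives $\norm{E_d(\omega f)}\le\varepsilon+\sqrt\theta\norm f$. By
\eqref{eq:energy}, $c\norm f\le3\varepsilon+(c/2)\norm f$, that is,
$\norm f\le6\varepsilon/c$. Finally, $\nu$ gives the cell $p$ probability at
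least $\theta^3$, so
$|f_p|\le\theta^{-3/2}\norm f\le(6/c)^4\varepsilon$.\hfill\qedsymbol

\subsection{Linear operator}
\label{app:operator}

\begin{lemma}[Bounds for $P$]\label{lem:operator}
Under Assumption \ref{ass}:
\begin{enumerate}[i)]
\item The entries of $\tilde x$, $W$, and $W^{-1}$ are bounded by $C$, and
$\norm P_1=\norm P_\infty\le C$.
\item Uniformly in $p$ and $q$,
\[
P_{pq}=\sum_{\ell\,:\,p,q\in\ell}\frac1{\omega[\ell]}+\cO(N^{-2}).
\]
In particular, $\norm P_{\max}\le C/N$.
\item $m\le C$ for all outcomes, and $\E[m^2]\le C\log N/N$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:operator}.} For i), Lemma
\ref{lem:key} gives $\norm Q_\infty\le C$. Hence $\tilde x=x-Q\Omega x$ and $W$
have bounded entries, and so does $W^{-1}$ because $W\ge cc_2\eye_K$. Thus
$\norm{P-Q}_{\max}\le C/n$ and $\norm P_\infty\le C$. The two norms of $P$
agree by symmetry.

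For ii), fix $q$ and let $f=\sum_{\ell\ni q}1_\ell/\omega[\ell]\in\cS$.
Distinct lines share at most one cell and $\omega[\ell]\ge c|\ell|$, so every
line $\ell^*$ satisfies
\[
(\omega f)[\ell^*]=\sum_{\ell\ni q}\frac{\omega[\ell\cap\ell^*]}{\omega[\ell]}
=\mathbf 1\{q\in\ell^*\}+\cO(1/N).
\]
All line averages of $e_q-\omega f$ are therefore $\cO(N^{-2})$. By Lemma
\ref{lem:key}, so are all entries of $Q(e_q-\omega f)=Qe_q-f$. Together with
$\norm{P-Q}_{\max}\le C/n$, this proves ii).

For iii), $m\le\norm P_\infty$ because $\norm u_\infty\le1$. Moreover,
$\sum_qP_{pq}^2\le\norm P_{\max}\norm P_\infty\le C/N$. Hoeffding's inequality
and a union bound give $\Pr(m^2>s)\le\min(1,2ne^{-Ns/C})$. Integrating over
$s>0$ yields $\E[m^2]\le C(1+\log(2n))/N$.\hfill\qedsymbol

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Boucheron, S., G. Lugosi, and P. Massart. 2013. \emph{Concentration
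Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

Brenner, S. C., and L. R. Scott. 2008. \emph{The Mathematical Theory of Finite
Element Methods}. 3rd ed. Springer.

Chatterjee, S., P. Diaconis, and A. Sly. 2011. ``Random Graphs with a Given
Degree Sequence.'' \emph{Annals of Applied Probability} 21: 1400--1435.

Chen, X., and T. M. Christensen. 2015. ``Optimal Uniform Convergence Rates and
Asymptotic Normality for Series Estimators under Weak Dependence and Weak
Conditions.'' \emph{Journal of Econometrics} 188: 447--465.

Cordeiro, G. M., and P. McCullagh. 1991. ``Bias Correction in Generalized
Linear Models.'' \emph{Journal of the Royal Statistical Society, Series B} 53:
629--643.

Czarnowske, D., and A. Stammann. 2025. ``(Debiased) Inference for Fixed Effects
Estimators with Three-Dimensional Panel and Network Data.'' arXiv:2512.18678,
version of October 2026.

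Efron, B., and C. Stein. 1981. ``The Jackknife Estimate of Variance.''
\emph{Annals of Statistics} 9: 586--596.

Fern\'andez-Val, I., and M. Weidner. 2016. ``Individual and Time Effects in
Nonlinear Panel Models with Large $N$, $T$.'' \emph{Journal of Econometrics}
192: 291--312.

Fern\'andez-Val, I., and M. Weidner. 2018. ``Fixed Effects Estimation of
Large-$T$ Panel Data Models.'' \emph{Annual Review of Economics} 10: 109--138.

Hahn, J., and W. Newey. 2004. ``Jackknife and Analytical Bias Reduction for
Nonlinear Panel Models.'' \emph{Econometrica} 72: 1295--1319.

Hinz, J., A. Stammann, and J. Wanner. 2020. ``State Dependence and Unobserved
Heterogeneity in the Extensive Margin of Trade.'' arXiv:2004.12655.

Natterer, F. 1975. ``\"Uber die punktweise Konvergenz finiter Elemente.''
\emph{Numerische Mathematik} 25: 67--77.

Neyman, J., and E. L. Scott. 1948. ``Consistent Estimates Based on Partially
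Consistent Observations.'' \emph{Econometrica} 16: 1--32.

Simons, G., and Y.-C. Yao. 1999. ``Asymptotics When the Number of Parameters
Tends to Infinity in the Bradley--Terry Model for Paired Comparisons.''
\emph{Annals of Statistics} 27: 1041--1060.

Stammann, A. 2023. ``Debiased Fixed Effects Estimation of Binary Logit Models
with Three-Dimensional Panel Data.'' arXiv:2311.04073.

Weidner, M., and T. Zylkin. 2021. ``Bias and Consistency in Three-Way Gravity
Models.'' \emph{Journal of International Economics} 132: 103513.

\endgroup
\end{document}
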